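\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator*{\lcm}{lcm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vr}{\tilde{\mathbf{r}}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\begin{document}

\title{Robust Multidimensional Chinese Remainder Theorem Beyond the Quarter Bound:\\ List Decoding, Unrestricted Errors, and Hardness}
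\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust multidimensional Chinese remainder theorem (MD-CRT) of Xiao, Huo, and Xia reconstructs an integer vector from $L$ erroneous remainders when every error is below a quarter of a minimum distance attached to a reference modulus. We replace this distance by a quantity $\kappa$ that is never smaller, and the quarter by a half, in the following sense. For arbitrary moduli of fixed dimension $D$ and Euclidean errors at most $\tau\le(1-\varepsilon)\kappa/2$, a polynomial-time algorithm lists all consistent choices of folding vectors. If the moduli guarantee uniqueness at this error level, it reconstructs the vector within $\tau$ on the original range. Both conditions hold below the known single-stage and multi-stage bounds, and examples show that they can hold well above them. The algorithm also tolerates $t<L/2$ arbitrarily corrupted remainders, with $\kappa$ and the uniqueness condition adjusted to $t$, if any $L-2t$ moduli have the same least common right multiple. Modulo that multiple, the reconstruction error is then at most $2\tau$, and at most $\tau$ if $L>(D+2)t$. Finally, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm for general moduli achieves a constant larger than one half, even when uniqueness is guaranteed.
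\end{abstract}

\section{Introduction}\label{sec1}
The Chinese remainder theorem (CRT) recovers a large integer from its remainders, but a slight perturbation of one remainder can move the answer anywhere in the range. The robust CRT uses common factors of the moduli to determine the quotients exactly, so that the reconstruction error does not exceed the remainder errors. Its standard guarantee is a quarter of a greatest common divisor \cite{llx}, whose sharpness is discussed in \cite{xu}. For general moduli, the guarantee can be raised by working in several stages \cite{multi}. In one dimension, the exact tradeoff between range and error level is also known \cite{hxiao,gx2}; the decoder of \cite{gx2} searches the range for a candidate. Small errors combined with unrestricted ones were treated for integers in \cite{chessa,xx} and for polynomials in \cite{poly}.

In the multidimensional CRT (MD-CRT), the moduli are integer matrices and the remainders are vectors. A robust version for a special class of moduli appeared in \cite{xxw}. Xiao, Huo, and Xia \cite{xhx} proved one for arbitrary moduli, with the error bound
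\begin{equation}\label{beta}
\tau<\frac{\beta}{4},\qquad \beta=\max_i\min_{j\ne i}\lambda_{ij}.
\end{equation}
Here $\lambda_{ij}$ is the minimum distance of the lattice generated by a greatest common left divisor (gcld) of the $i$-th and $j$-th moduli. Guo and Xia \cite{gx} improved (\ref{beta}) by a multi-stage scheme, for moduli that can be grouped so that the reconstruction ranges of the stages are compatible. Each stage still obeys a quarter bound, and every remainder must have a small error.

For two moduli, errors at the quarter bound already create an ambiguity. For more moduli, the first ambiguity can occur much later. The question is thus how far an efficient algorithm can go when the answer is unique. In this paper we study it with $t\ge0$ unrestricted errors among the $L$ remainders, in terms of
\begin{equation}\label{kappa}
\kappa_t=\min_{X,Y}\ \max_{i\in X,\,j\in Y}\lambda_{ij},
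\end{equation}
where $X,Y$ range over disjoint nonempty index sets with $|X|+|Y|\ge L-2t$. One always has $\kappa_0\ge\beta$. For fixed dimension and the Euclidean norm, we prove the following.
\begin{itemize}
\item Suppose that any $L-2t$ moduli have the same least common right multiple (lcrm), which is no restriction for $t=0$. For $\tau\le(1-\varepsilon)\kappa_t/2$, a short list covering all solutions can be computed in polynomial time. If the moduli guarantee uniqueness at level $\tau$, a robust reconstruction modulo the lcrm follows (Theorem \ref{main}).
\item A preprocessing step replaces $\kappa_t$ by a quantity that is at least as large. With it, Theorem \ref{main} covers all multi-stage bounds, with no condition on the grouping (Corollary \ref{cormulti}). In Example \ref{ex1} it doubles (\ref{beta}) and is optimal. An extension to blocks of moduli exceeds all multi-stage bounds by an unbounded factor in Example \ref{ex3}.
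\item With $1+\varepsilon$ in place of $1-\varepsilon$, reconstruction for general moduli is NP-hard under randomized reductions, even if uniqueness persists at any fixed multiple of $\tau$ (Theorem \ref{hard}).
\end{itemize}

The main idea is to guess one remainder error on a coarse grid and to carry the guess from modulus to modulus. Each step then has to overcome one error instead of a difference of two, and the inaccuracy of the guess does not accumulate. A related search over a common remainder occurs in maximum likelihood robust CRT for moduli with a single common factor \cite{mle}. To handle unrestricted errors we vote over disjoint paths, as in Dolev's protocol for networks with faulty nodes \cite{dolev}, and we develop an error-correcting MD-CRT.

Section \ref{sec2} collects the tools, and Section \ref{sec3} recalls the earlier bounds. Section \ref{sec4} gives the error-correcting MD-CRT. Section \ref{sec5} contains the main theorem, its algorithm, and examples. Section \ref{sec6} proves the hardness result, and Section \ref{sec7} concludes.

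\textit{Notations}: Bold letters are vectors and matrices of dimension $D$, and $[L]=\{1,\dots,L\}$. The norm $\|\cdot\|$ is arbitrary, except in statements about running time. These always refer to the $\ell_2$ norm, fixed $D$, and rational input written in binary. The numbers $L$ and $t$ are part of the input unless stated otherwise.

\section{Preliminaries}\label{sec2}
1) \textit{Lattices}: A nonsingular integer matrix $\M$ generates the lattice $\mathcal L(\M)=\M\Z^D$. The set $\mathcal N(\M)=\M[0,1)^D\cap\Z^D$ contains one point of each coset of $\mathcal L(\M)$ in $\Z^D$. We write $\lambda(\Gamma)$ for the least norm of a nonzero vector of a lattice $\Gamma$. A vector of norm less than $\lambda(\Gamma)/2$ is the unique shortest vector of its coset modulo $\Gamma$.

2) \textit{Divisors and multiples}: For moduli $\M_1,\dots,\M_L$ with $L\ge2$, put
\[
\Lambda_i=\mathcal L(\M_i),\qquad \Lambda_S=\bigcap_{i\in S}\Lambda_i,\qquad \Lambda_\emptyset=\Z^D,\qquad \Lambda=\Lambda_{[L]}.
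\]
A gcld of $\M_i$ and $\M_j$ generates $\Lambda_i+\Lambda_j$, so $\lambda_{ij}=\lambda(\Lambda_i+\Lambda_j)$. An lcrm of the moduli indexed by $S$ generates $\Lambda_S$. We fix an lcrm $\R$ of all the moduli.

3) \textit{Lattice computations}: Sums and intersections of lattices, orders of elements of $\Z^D/\Gamma$, and solutions of systems of congruences are computable in polynomial time from Hermite and Smith forms \cite{kb}. For fixed $D$, so are shortest and closest vectors \cite{kannan}.

4) \textit{Radius}: A tuple $h=(\vh_i)_{i\in S}$ has radius $\rad(h)=\min_{\vc\in\mathbb R^D}\max_{i\in S}\|\vh_i-\vc\|$. Thus $\|\vh_i-\vh_j\|\le2\rad(h)$ and $\rad(h-h')\le\rad(h)+\rad(h')$. In the $\ell_2$ norm, the smallest ball containing a finite set is the smallest ball of some subset of at most $D+1$ points. We call $h$ a \emph{lattice tuple} on $S$ if $\vh_i\in\Lambda_i$ for all $i\in S$.

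5) \textit{Centerpoints}: For any $n$ points of $\mathbb R^D$ there is a point such that every closed halfspace containing it contains at least $n/(D+1)$ of them. For fixed $D$, such a centerpoint is computable in polynomial time (see \cite{center}). If $n>(D+1)t$, it lies in the convex hull of any $n-t$ of the points, since a separating halfspace would contain at most $t$ points.

6) \textit{Menger's theorem}: If two nonadjacent vertices of a graph cannot be separated by deleting at most $2t$ other vertices, they are joined by $2t+1$ paths with pairwise disjoint interiors. A maximum flow computation finds such paths.

\section{Previous Results on Robust MD-CRT}\label{sec3}
In \cite{xhx}, an integer vector $\vm$ is observed through
\begin{equation}\label{old}
\vm=\M_i\mathbf n_i+\mathbf r_i,\qquad \vr_i=\mathbf r_i+\ve_i,\qquad \mathbf r_i,\vr_i\in\mathcal N(\M_i),\qquad \|\ve_i\|\le\tau\qquad(i\in[L]).
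\end{equation}
The reconstruction range for a reference index $l_0$ is $\lfloor\M_{l_0}^{-1}\vm\rfloor\in\mathcal N(\M_{l_0}^{-1}\R)$, or equivalently
\begin{equation}\label{range}
\M_{l_0}\mathbf n_{l_0}\in\mathcal N(\R).
\end{equation}

\begin{proposition}[{\cite[Theorem 1]{xhx}}]\label{source}
Let $l_0$ attain the maximum in (\ref{beta}). If (\ref{old}) and (\ref{range}) hold and $\tau<\beta/4$, then all $\M_i\mathbf n_i$ can be determined, and the mean of the vectors $\M_i\mathbf n_i+\vr_i$ is within $\tau$ of $\vm$.
\end{proposition}

A multi-stage scheme \cite{multi,gx} is described by a rooted tree whose leaves are moduli, each modulus occurring at least once. A node with two or more children applies Proposition \ref{source} to their lcrm's. A common error bound $\tau$ must be below the quarter bound at every such node. To compare with all these schemes at once, define
\begin{equation}\label{mu}
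\mu=\min_{\mathcal P}\ \max_{X\ne Y\in\mathcal P}\lambda(\Lambda_X+\Lambda_Y),
\end{equation}
where $\mathcal P$ ranges over the partitions of $[L]$ into at least two parts.

\begin{proposition}\label{stages}
Every such tree has a node whose bound is at most $\mu/4$. In particular, $\beta\le\mu$.
\end{proposition}
\begin{IEEEproof}
Let $\mathcal P$ attain (\ref{mu}), and suppose that all node bounds exceed $\mu/4$. We show by induction that the leaves below each node lie in one part. If the leaves of the reference child lie in $X$ and those of another child lie in $Y\ne X$, then the gcld lattice of these two children contains $\Lambda_X+\Lambda_Y$. Its minimum distance is then at most $\mu$, contrary to the supposition. At the root we find that $\mathcal P$ has only one part, a contradiction.
\end{IEEEproof}

\section{MD-CRT With Unrestricted Errors}\label{sec4}
We first consider congruences that are either exact or arbitrarily wrong. For scalar moduli, wrong remainders can be located by pairwise consistency checks (see \cite{poly}). For matrices this fails: with $\M=\mathbf I$ in Example \ref{ex2} below, any two remainders are consistent, although many errors can be corrected. We use instead the following fact, which underlies the Helly theorem of Domokos and Szab\'o for finite abelian groups \cite{ds}.

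\begin{lemma}\label{helly}
Let $\Gamma_0\subseteq\Z^D$ be a lattice, $J\subseteq[L]$, and $p$ a prime. There are $B\subseteq J$ with $|B|\le D$ and a positive integer $q$ not divisible by $p$ such that $q(\Gamma_0\cap\Lambda_B)\subseteq\Lambda_J$.
\end{lemma}
\begin{IEEEproof}
The finite group $Q=\Gamma_0/(\Gamma_0\cap\Lambda_J)$ has $D$ generators. Hence its subgroup $Q[p]$ of elements annihilated by $p$ is an $\mathbb F_p$-vector space of dimension at most $D$. The subgroups $Q_j=(\Gamma_0\cap\Lambda_j)/(\Gamma_0\cap\Lambda_J)$, $j\in J$, have trivial intersection. By counting dimensions, at most $D$ of the subspaces $Q_j\cap Q[p]$, say those with $j\in B$, already have trivial intersection. Then $\bigcap_{j\in B}Q_j$ has no element of order $p$, and we take its order as $q$.
\end{IEEEproof}

\begin{lemma}\label{ecc}
Let $\Gamma_0\subseteq\Z^D$ be a lattice, $N\subseteq[L]$, and $\vd_j\in\Z^D$ for $j\in N$. Put
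\begin{equation}\label{Gamma}
\Gamma=\sum_{T\subseteq N,\ |T|\le2t}\bigl(\Gamma_0\cap\Lambda_{N\setminus T}\bigr).
\end{equation}
In polynomial time one can compute a basis of $\Gamma$ and a vector $\hat\vx\in\Gamma_0$ with the following property. If $\vx\in\Gamma_0$ satisfies $\vx\equiv\vd_j\pmod{\Lambda_j}$ for all but at most $t$ indices $j\in N$, then $\vx-\hat\vx\in\Gamma$.
\end{lemma}
\begin{IEEEproof}
For positive integers $(a_j)_{j\in N}$, let
\[
\Phi_s\bigl((a_j)_j\bigr)=\gcd_{T\subseteq N,\,|T|\le s}\ \lcm_{j\in N\setminus T}a_j ,
\]
where an empty lcm is $1$. If $|N|\le s$, this equals $1$. Otherwise the exponent of each prime in $\Phi_s$ is the $(s+1)$-th largest of its exponents in the $a_j$. Run the fixed comparison sequence of bubble sort, replacing each compared pair by its lcm and gcd. This sorts the exponents of all primes simultaneously, so it computes $\Phi_s$ in polynomial time without factoring. Below, $B$ ranges over the $O(L^D)$ subsets of $N$ of size at most $D$.

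\textit{Computing $\Gamma$.} Let $a_{Bj}$ be the least positive integer with $a_{Bj}(\Gamma_0\cap\Lambda_B)\subseteq\Lambda_j$, and let $b_B=\Phi_{2t}((a_{Bj})_j)$. We claim that $\Gamma$ equals
\[
\Gamma'=\sum_B b_B(\Gamma_0\cap\Lambda_B).
\]
For $|T|\le2t$, multiplication by $\lcm_{j\in N\setminus T}a_{Bj}$ maps $\Gamma_0\cap\Lambda_B$ into $\Gamma$. As $b_B$ is an integer combination of these multipliers, $\Gamma'\subseteq\Gamma$. Conversely, let $\vw\in\Gamma_0\cap\Lambda_{N\setminus T}$ with $|T|\le2t$, and let $p$ be a prime. Lemma \ref{helly} gives $B\subseteq N\setminus T$ with $p\nmid a_{Bj}$ for all $j\in N\setminus T$. Thus $p\nmid b_B$, while $b_B\vw\in\Gamma'$. The order of $\vw$ modulo $\Gamma'$ is therefore divisible by no prime, so $\vw\in\Gamma'$.

\textit{Computing $\hat\vx$.} Keep those $B$ for which some $\vz_B\in\Gamma_0$ satisfies $\vz_B\equiv\vd_j\pmod{\Lambda_j}$ for all $j\in B$, and choose such a $\vz_B$. For $j\in N$, let $o_{Bj}$ be the order of $\vz_B-\vd_j$ in $\Z^D/\Lambda_j$, and let $f_B=\Phi_t((o_{Bj})_j)$. If the $f_B$ have gcd $1$, find integers $u_B$ with $\sum_Bu_Bf_B=1$ and put
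\begin{equation}\label{closed}
\hat\vx=\sum_Bu_Bf_B\,\vz_B .
\end{equation}
Otherwise put $\hat\vx=\mathbf0$.

Let $\vx\in\Gamma_0$ satisfy the congruences outside a set $E\subseteq N$ with $|E|\le t$. Given a prime $p$, take $B\subseteq N\setminus E$ and $q$ from Lemma \ref{helly}. This $B$ is kept, and $\vz_B-\vx\in\Gamma_0\cap\Lambda_B$. Hence $o_{Bj}$ divides $q$ for $j\in N\setminus E$, and $p\nmid f_B$. So the $f_B$ have gcd $1$.

For any kept $B$ and any $T$ with $|T|\le t$,
\[
\Bigl(\lcm_{j\in N\setminus T}o_{Bj}\Bigr)(\vz_B-\vx)\in\Gamma_0\cap\Lambda_{N\setminus(T\cup E)}\subseteq\Gamma .
\]
It follows that $f_B(\vz_B-\vx)\in\Gamma$, and therefore $\hat\vx-\vx=\sum_Bu_Bf_B(\vz_B-\vx)\in\Gamma$.
\end{IEEEproof}

\section{Robust MD-CRT Beyond the Quarter Bound}\label{sec5}
Let $0\le t<L/2$, and let $\vr_1,\dots,\vr_L\in\mathbb R^D$ be given. A \emph{solution} $(I,x,\vm)$ consists of a set $I\subseteq[L]$ with $|I|\ge L-t$, a lattice tuple $x=(\vx_i)_{i\in I}$, and a vector $\vm\in\mathbb R^D$ such that
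\begin{equation}\label{model}
\vr_i+\vx_i=\vm+\ve_i,\qquad\|\ve_i\|\le\tau\qquad(i\in I).
\end{equation}
Nothing is assumed about the remainders outside $I$, and the decoder does not know $I$. The model (\ref{old}) is the special case $t=0$, $\vx_i=\M_i\mathbf n_i$. Our model also allows real data, and errors that carry a remainder across the boundary of its parallelepiped.

\subsection{Uniqueness}
Two solutions $(I,x,\vm)$ and $(I',x',\vm')$ \emph{agree} if there is $\vv\in\Lambda$ with $\vx'_i-\vx_i=\vv$ for all $i\in I\cap I'$. Since $I\cap I'\ne\emptyset$, this implies $\|\vm'-\vm-\vv\|\le2\tau$. Consider the condition
\begin{equation}\label{red}
\Lambda_S=\Lambda\quad\text{whenever }|S|\ge L-2t,
\end{equation}
which always holds for $t=0$, and the threshold
\begin{equation}\label{star}
\tau_t^*=\tfrac12\min\bigl\{\rad(h):\ h\text{ is a nonconstant lattice tuple on some }S\text{ with }|S|\ge L-2t\bigr\}.
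\end{equation}
The minimum exists because the radius depends only on the integer vectors $\vh_i-\vh_j$. The next lemma is the usual minimum distance argument (compare \cite{hxiao,gx2} for $D=1$). It serves as our benchmark.

\begin{lemma}\label{unique}
Any two solutions agree, for every choice of $\vr_1,\dots,\vr_L$, if and only if (\ref{red}) holds and $\tau<\tau_t^*$. Moreover, $\tau_t^*\ge\kappa_t/4$ and $\kappa_0\ge\beta$.
\end{lemma}
\begin{IEEEproof}
For two solutions, $x'-x$ is a lattice tuple of radius at most $2\tau$ on $S=I\cap I'$, and $|S|\ge L-2t$. If $\tau<\tau_t^*$, it is constant. Its value lies in $\Lambda_S$, which is $\Lambda$ under (\ref{red}).

If either condition fails, there is a lattice tuple $h$ on some $S$ with $|S|\ge L-2t$ that is not a constant in $\Lambda$ and satisfies $\|\vh_i-\vc\|\le2\tau$ for some $\vc$. Split $[L]\setminus S$ into sets $T,T'$ of size at most $t$. Put $\vr_i=(\vc-\vh_i)/2$ on $S$, $\vr_i=\mathbf0$ on $T$, and $\vr_i=\vc$ on $T'$. Then $(S\cup T,0,\mathbf0)$ and $(S\cup T',h,\vc)$, with $h$ extended by zero, are solutions that do not agree.

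Given a nonconstant $h$ in (\ref{star}), let $X$ be the set on which it takes one of its values, and let $Y=S\setminus X$. Some $i\in X$, $j\in Y$ have $\lambda_{ij}\ge\kappa_t$. As $\vh_i-\vh_j$ is a nonzero vector of $\Lambda_i+\Lambda_j$, we get $2\rad(h)\ge\kappa_t$. Finally, any partition $X\cup Y=[L]$ separates the maximizing index in (\ref{beta}) from some other index, so $\kappa_0\ge\beta$.
\end{IEEEproof}

\subsection{Propagating a guessed error}
Let $0<\varepsilon<1$, and assume (\ref{red}) and $\tau\le(1-\varepsilon)\kappa_t/2$. Let $\mathcal G$ be the graph on $[L]$ whose edges are the pairs with $\lambda_{ij}>2(1+\varepsilon)\tau$. Every pair with $\lambda_{ij}\ge\kappa_t$ is an edge. By (\ref{kappa}), $\mathcal G$ therefore remains connected after any $2t$ or fewer vertices are deleted.

Choose a set $U$ of $O(\varepsilon^{-D})$ points such that every vector of norm at most $\tau$ is within $\varepsilon\tau$ of $U$. For any norm, a maximal $\varepsilon\tau$-separated subset of that ball will do. For the $\ell_2$ norm we use the grid $(\tau/q)\{-q,\dots,q\}^D$ with $q=\lceil D/\varepsilon\rceil$. If $\tau=0$, take $U=\{\mathbf0\}$.

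For $l\in[t+1]$ and $\vu\in U$ we construct a tuple $y$. Along a path $l=i_0,i_1,\dots,i_s=j$ in $\mathcal G$, start from $\vw_0=\vu$, and let $\vw_a$ be a shortest vector in the coset
\begin{equation}\label{prop}
\vw_{a-1}+\vr_{i_a}-\vr_{i_{a-1}}+(\Lambda_{i_{a-1}}+\Lambda_{i_a}),\qquad 1\le a\le s.
\end{equation}
The \emph{vote} of the path is $\vr_j-\vr_l-\vw_s+\vu$. It is a sum of lattice vectors, hence an integer vector.

Put $\vd_l=\mathbf0$. If $j$ is adjacent to $l$, let $\vd_j$ be the vote of that edge. For every other $j$, take $2t+1$ paths from $l$ to $j$ with disjoint interiors, and let $\vd_j$ be a most frequent vote. Apply Lemma \ref{ecc} with $\Gamma_0=\Z^D$ and $N=[L]$, and put
\begin{equation}\label{cand}
\vy_j=\hat\vx-\vd_j\qquad(j\in[L]).
\end{equation}

\begin{lemma}\label{list}
Assume (\ref{red}) and $\tau\le(1-\varepsilon)\kappa_t/2$. For every solution $(I,x,\vm)$, there are $l\in[t+1]$, $\vu\in U$, and $\vv\in\Lambda$ such that the tuple (\ref{cand}) satisfies $\vy_j=\vx_j+\vv$ for all $j\in I$.
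\end{lemma}
\begin{IEEEproof}
Choose $l\in I\cap[t+1]$, and choose $\vu\in U$ such that $\boldsymbol\eta=\vu-\ve_l$ has norm at most $\varepsilon\tau$. We claim that $\vw_a=\ve_{i_a}+\boldsymbol\eta$ along any path contained in $I$. This holds for $a=0$. By (\ref{model}),
\begin{equation}\label{diff}
\vr_j-\vr_i=(\ve_j-\ve_i)+(\vx_i-\vx_j)\qquad(i,j\in I).
\end{equation}
So if the claim holds for $a-1$, the coset (\ref{prop}) contains $\ve_{i_a}+\boldsymbol\eta$. This vector has norm at most $(1+\varepsilon)\tau<\lambda_{i_{a-1}i_a}/2$, and is therefore the unique shortest one. This proves the claim.

By (\ref{diff}), the vote of a path contained in $I$ is $\vx_l-\vx_j$. If $j\in I$, at most $t$ of the $2t+1$ paths to $j$ leave $I$. Hence $\vd_j=\vx_l-\vx_j$ for all $j\in I$, and in particular $\vx_l\equiv\vd_j\pmod{\Lambda_j}$ for these $j$. The lattice (\ref{Gamma}) equals $\Lambda$ by (\ref{red}). Lemma \ref{ecc} thus gives $\vv=\hat\vx-\vx_l\in\Lambda$, and $\vy_j=\vx_j+\vv$ on $I$.
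\end{IEEEproof}

\subsection{Enlarging the moduli}
Before guessing, we extract what the quarter bound already determines. Call distinct $i,j$ \emph{linked} if $\lambda_{ij}>4\tau$, and let $N(i)$ be the set of indices linked to $i$. For $j\in N(i)$, let $\vd_{ij}$ be a closest point of $\Lambda_i+\Lambda_j$ to $\vr_j-\vr_i$, as in \cite{xhx}. By (\ref{diff}),
\begin{equation}\label{label}
\vd_{ij}=\vx_i-\vx_j\quad\text{for every solution with }i,j\in I.
\end{equation}
For each $i$, apply Lemma \ref{ecc} to $\Gamma_0=\Lambda_i$, $N=N(i)$, and the vectors $\vd_{ij}$, obtaining $\Gamma_i$ and $\hat\vx_i$. One \emph{round} replaces $(\Lambda_i,\vr_i)$ by $(\Gamma_i,\vr_i+\hat\vx_i)$ for all $i$ simultaneously. We repeat until a round changes no lattice. Let $\hat\kappa_t(\tau)$ be the value of (\ref{kappa}) for the final lattices. It depends only on the moduli, $t$, and $\tau$.

\begin{lemma}\label{enlarge}
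A round preserves $\Lambda$ and (\ref{red}), and $\vx_i\mapsto\vx_i-\hat\vx_i$ is a bijection from the old solutions to the new ones. The rounds terminate in polynomial time, and $\hat\kappa_t(\tau)\ge\kappa_t$.
\end{lemma}
\begin{IEEEproof}
We have $\Lambda\subseteq\Gamma_i\subseteq\Lambda_i$. Hence $\Lambda$ and (\ref{red}) are preserved, and no $\lambda_{ij}$ decreases. Take an old solution and $i\in I$. By (\ref{label}), $\vx_i\equiv\vd_{ij}\pmod{\Lambda_j}$ for all but at most $t$ indices $j\in N(i)$. So $\vx_i-\hat\vx_i\in\Gamma_i$, and (\ref{model}) holds for the new data with the same $\vm$ and $\ve_i$. Conversely, a new solution gives an old one because $\hat\vx_i+\Gamma_i\subseteq\Lambda_i$.

A lattice that changes at least doubles its index in $\Z^D$, and this index never exceeds $|\det\R|$. Thus there are at most $1+L\log_2|\det\R|$ rounds. All numbers keep polynomial length if bases are stored in Hermite form and each $\hat\vx_i$ is reduced modulo $\Lambda$.
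\end{IEEEproof}

The rounds work with cosets and impose no intermediate range. For this reason the compatibility of ranges required in \cite{gx} plays no role.

\subsection{The main theorem}
\begin{theorem}\label{main}
Let $0\le t<L/2$, and let $\M_1,\dots,\M_L$ be nonsingular integer matrices satisfying (\ref{red}); for $t=0$ they are arbitrary. Suppose that $0<\varepsilon<1$ and
\begin{equation}\label{half}
\tau\le(1-\varepsilon)\,\frac{\hat\kappa_t(\tau)}{2},
\end{equation}
which holds in particular if $\tau\le(1-\varepsilon)\kappa_t/2$. Then Algorithm \ref{alg} has the following properties for every solution $(I,x,\vm)$.
\begin{enumerate}
\item[(i)] Its list has $O((t+1)\varepsilon^{-D})$ tuples, and one of them differs from $x$ on $I$ by a constant vector of $\Lambda$.
\item[(ii)] Suppose also that $\tau<\tau_t^*$, which is automatic if $\tau<\hat\kappa_t(\tau)/4$. Then it returns a solution that agrees with $(I,x,\vm)$, and an estimate $\tilde\vm$ such that, for some $\vv\in\Lambda$,
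\[
\|\tilde\vm-\vm-\vv\|\le\begin{cases}\tau,&L>(D+2)t,\\ 2\tau,&\text{otherwise.}\end{cases}
\]
\item[(iii)] Suppose that $t=0$, $\tau<\tau_0^*$, and (\ref{old}) and (\ref{range}) hold for a given index $l_0$, which may be any index. Then it returns every $\M_i\mathbf n_i$ exactly, and $\|\tilde\vm-\vm\|\le\tau$.
\end{enumerate}
For fixed $D$ and the $\ell_2$ norm, its running time is polynomial in the input length and $1/\varepsilon$, with an exponent independent of $t$.
\end{theorem}

\begin{algorithm}[h]
\caption{}\label{alg}
\begin{algorithmic}[1]
\STATE Perform rounds until no lattice changes. Let $\mathbf s_i$ be the total vector added to $\vr_i$.
\STATE For each $l\in[t+1]$ and $\vu\in U$, compute (\ref{cand}) for the final lattices and remainders, and add $\mathbf s_j$ to its $j$-th entry. These tuples form the list.
\STATE Find a listed $y$, a set $J$, and a point $\vc$ such that $(J,y|_J,\vc)$ is a solution for the original data.
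\STATE If $t=0$, subtract from $\vc$ and all $\vy_j$ the vector of $\Lambda$ that moves $\vy_{l_0}$ into $\mathcal N(\R)$, and let $\tilde\vm$ be the mean of the points $\vr_j+\vy_j$.
\STATE If $t>0$, let $\tilde\vm$ be a centerpoint of $(\vr_j+\vy_j)_{j\in J}$ when $L>(D+2)t$, and let $\tilde\vm=\vc$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{IEEEproof}
Part (i) follows from Lemma \ref{enlarge} and from Lemma \ref{list} applied to the final lattices. For the tuple given by (i), $(I,y|_I,\vm+\vv)$ is a solution, so Step 3 succeeds.

If $\tau<\hat\kappa_t(\tau)/4$, Lemma \ref{unique} shows that solutions for the final lattices always agree. The bijections of Lemma \ref{enlarge} preserve differences of tuples, so the original solutions always agree as well. Lemma \ref{unique} then gives $\tau<\tau_t^*$.

Now let $\tau<\tau_t^*$. By Lemma \ref{unique}, the returned solution has $\vy_j=\vx_j+\vv$ on $I\cap J$ for one $\vv\in\Lambda$, and $\|\vc-\vm-\vv\|\le2\tau$. The points $\vr_j+\vy_j$ with $j\in I\cap J$ lie in the ball of radius $\tau$ about $\vm+\vv$. For $t=0$, so does their mean. If $t>0$ and $L>(D+2)t$, then $|J|>(D+1)t$ and $|J\setminus I|\le t$, so the centerpoint lies in their convex hull. This proves (ii). In (iii), both $\vx_{l_0}$ and $\vx_{l_0}+\vv$ belong to $\mathcal N(\R)$, so $\vv=\mathbf0$.

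Only the running time of Step 3 remains to be checked. For each listed $y$, keep the points $\vr_j+\vy_j$ with $\vy_j\in\Lambda_j$. For each subset of at most $D+1$ of them, compute the center $\vc$ of its smallest ball, and accept if at least $L-t$ kept points are within $\tau$ of $\vc$. For the tuple in (i), the center of the smallest ball of the points indexed by $I$ is among those tried, and it is accepted.
\end{IEEEproof}

\textit{Remark}: By Lemma \ref{unique}, the hypotheses (\ref{red}) and $\tau<\tau_t^*$ are exactly those needed for uniqueness in the model (\ref{model}). We do not claim that $\tau<\tau_0^*$ is necessary in the narrower model (\ref{old}). For $t>0$, the shift $\vv$ in (ii) is determined if $\vm$ is known to lie in a set at distance more than $4\tau$ from its translates by nonzero vectors of $\Lambda$.

\begin{corollary}\label{cormulti}
For arbitrary moduli and $t=0$, every $\tau<\mu/4$ satisfies $\tau<\tau_0^*$ and (\ref{half}) with $\varepsilon=1/2$. Hence Theorem \ref{main} covers the bound (\ref{beta}) and every multi-stage bound of Section \ref{sec3}.
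\end{corollary}
\begin{IEEEproof}
Let $\Gamma_i$ be the final lattices. The last round changes nothing, so $\Gamma_i\subseteq\Gamma_j$, and by symmetry $\Gamma_i=\Gamma_j$, whenever $i,j$ are linked. The indices in a connected component $X$ of the link graph thus share one lattice, contained in $\Lambda_X$. For distinct components $X\ni i$ and $Y\ni j$,
\[
\lambda(\Lambda_X+\Lambda_Y)\le\lambda(\Gamma_i+\Gamma_j)\le4\tau .
\]
If there were two or more components, this would give $\mu\le4\tau$. So the link graph is connected, and $\hat\kappa_0(\tau)>4\tau$. Now apply Theorem \ref{main}(ii) and Proposition \ref{stages}.
\end{IEEEproof}

In the examples, $\M$ is any nonsingular integer matrix and $\lambda=\lambda(\mathcal L(\M))$.

\begin{example}\label{ex1}
Let $t=0$, $\M_1=101\cdot102\,\M$, $\M_2=102\cdot103\,\M$, and $\M_3=103\cdot101\,\M$. Then $\beta=\kappa_0=102\lambda$ and $\mu\le103\lambda$. Proposition \ref{source} requires $\tau<25.5\lambda$, and no multi-stage bound exceeds $25.75\lambda$.

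A lattice tuple has $\vh_3-\vh_1=101\vu$, $\vh_1-\vh_2=102\vv$, and $\vh_2-\vh_3=103\vw$ with $\vu,\vv,\vw\in\mathcal L(\M)$. Adding gives $\vu-\vw=102(\vu+\vv+\vw)$. If $\rad(h)<102\lambda$, then $\|\vu\|<3\lambda$ and $\|\vv\|,\|\vw\|<2\lambda$. This forces $\vu=\vw$, then $\vv=-2\vu$, and finally $\vu=\mathbf0$. On the other hand, let $\vw$ be a shortest nonzero vector of $\mathcal L(\M)$, and choose a multiple $a$ of $101\cdot102$ with $a\equiv2\pmod{103}$. Then $(a\vw,(a+204)\vw,(a+101)\vw)$ is a lattice tuple of radius $102\lambda$. So $\tau_0^*=51\lambda=\kappa_0/2$. Theorem \ref{main} therefore gives robust reconstruction for every $\tau<51\lambda$, which is optimal in the model (\ref{model}).

For a numerical instance, take $D=1$, $\M=1$, $m=500000$, $\tau=45$, and errors $(45,-45,20)$. The observed remainders are $(5549,6173,676)$. The algorithm of \cite{xhx} rounds $5549-6173$ to $-612$ instead of $-714$ and fails. With $\varepsilon=0.1$, the guess $u=45$ at $l=1$ gives $d_2=714$ and $d_3=-4848$. This yields the correct tuple $(494496,493782,499344)$ and $\tilde m=m+20/3$. \hfill$\blacksquare$
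\end{example}

\begin{example}\label{ex2}
Let $D=2$, let $p\ge L$ be prime, and let $\M_i=\M\left(\begin{smallmatrix}p&-i\\0&1\end{smallmatrix}\right)$. The lattices $\M^{-1}\Lambda_i$ are the preimages of distinct lines through the origin of $\mathbb F_p^2$. Hence $\Lambda_i+\Lambda_j=\mathcal L(\M)$ and $\Lambda_i\cap\Lambda_j=\mathcal L(p\M)$ for $i\ne j$. So (\ref{red}) holds for $t\le(L-2)/2$, and $\kappa_t=\lambda$. Proposition \ref{source} needs all errors to be below $\lambda/4$. For the same $\tau<\lambda/4$, Theorem \ref{main} allows $\lfloor L/2\rfloor-1$ arbitrary remainders and recovers $\vm$ within $2\tau$ modulo $p\M$. \hfill$\blacksquare$
\end{example}

Lemma \ref{enlarge} used only property (\ref{label}) of the links, so further links may be added. Fix $k\ge2$. Call $i,j$ \emph{$k$-linked} if some block $K\subseteq[L]$ with $i,j\in K$ and $|K|\le k$ has the following property: whenever $\{i,j\}\subseteq S\subseteq K$ and $|K\setminus S|\le2t$, every lattice tuple on $S$ of radius at most $2\tau$ has $\vh_i=\vh_j$. After Step 1, continue the rounds with $k$-links until no lattice changes, and let $\hat\kappa_t^{(k)}(\tau)\ge\hat\kappa_t(\tau)$ be the resulting value of (\ref{kappa}).

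\begin{corollary}\label{blocks}
For each fixed $k$, Theorem \ref{main} holds for this algorithm with $\hat\kappa_t^{(k)}$ in place of $\hat\kappa_t$.
\end{corollary}
\begin{IEEEproof}
Given the block $K$ of a link, find $J$ with $\{i,j\}\subseteq J\subseteq K$ and $|K\setminus J|\le t$, and a lattice tuple $y$ on $J$ with $\rad((\vr_a+\vy_a)_{a\in J})\le\tau$. Put $\vd_{ij}=\vy_i-\vy_j$, or $\mathbf0$ if none exists. For a solution with $i,j\in I$, the choice $J=K\cap I$ shows that one exists. For any choice, $y-x$ has radius at most $2\tau$ on $S=I\cap J$, which gives (\ref{label}).

Finding $y$ amounts to boundedly many searches for an integer point in a convex semialgebraic set with boundedly many variables. The same is true of testing a block, after splitting $\vh_i\ne\vh_j$ into $2D$ linear inequalities. Such searches take polynomial time \cite{kp}, and there are $O(L^k)$ blocks.
\end{IEEEproof}

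\begin{example}\label{ex3}
Let $t=0$ and $n\ge2$, and take the pairwise coprime numbers $a=n^2$, $b=n^2+1$, $c=n^2+n+1$. Take any number of moduli of the three types $q_iab\M$, $q_ibc\M$, $q_ica\M$, where each type occurs and the $q_i$ are distinct primes not dividing $abc$. The partition into types gives $\mu\le c\lambda$.

A lattice tuple on three indices of different types has cyclic differences $a\vu,b\vv,c\vw$ with $\vu,\vv,\vw\in\mathcal L(\M)$, so
\[
n^2(\vu+\vv+\vw)+n\vw+(\vv+\vw)=\mathbf0 .
\]
If its radius is below $n^3\lambda/4$, then $\vu,\vv,\vw$ have norms below $n\lambda/2$. As $\vv+\vw\in n\mathcal L(\M)$, we get $\vv+\vw=\mathbf0$. Then $\vw=-n\vu$, and all three vanish.

Thus for $\tau<n^3\lambda/8$, any two indices of different types are $3$-linked. As in Corollary \ref{cormulti}, all final lattices coincide, so they equal $\Lambda$, and $\hat\kappa_0^{(3)}(\tau)\ge abc\lambda>4\tau$. Corollary \ref{blocks} gives robust reconstruction for all $\tau<n^3\lambda/8$, whereas every multi-stage bound is at most $(n^2+n+1)\lambda/4$. \hfill$\blacksquare$
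\end{example}

\section{Optimality of the Constant One Half}\label{sec6}
The list size in Theorem \ref{main}(i) cannot be maintained at $\tau=\kappa_0/2$. Take $D=1$, $t=0$, moduli $2p_i$ with distinct odd primes $p_i$, all remainders zero, and $\tau=1$. Every pattern of errors $\pm1$ gives a solution, and $2^L-1$ of these pairwise disagree. We now show that a guarantee of uniqueness does not help.

We need a subset sum problem with no short relations. Hardness of lattice decoding far inside the unique decoding radius was proved by Kudria and Luo \cite{kl}. To obtain the exact constant we need a version with solutions in $\{0,1\}^n$, for which we include a proof. It uses integer-weighted local assignments in the manner of Dinur \cite{dinur}.

\begin{lemma}\label{subset}
Fix an integer $K\ge1$. From a 3-CNF formula one can compute in polynomial time positive integers $a_1,\dots,a_n,b$, with $n\ge2$, such that the following holds if the formula has exactly one satisfying assignment.
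\begin{enumerate}
\item[(a)] The equation $\sum_ia_iz_i=b$ has a solution in $\{0,1\}^n$ from which that assignment can be read.
\item[(b)] The equation $\sum_ia_iz_i=0$ has no nonzero integer solution with all $|z_i|\le K$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Introduce an unknown $z_{S,E}$ for every set $S$ of at most $8K$ Boolean variables and every $E\subseteq\{0,1\}^S$. Their number $n$ is polynomial. Write $f_S(\alpha)=z_{S,\{\alpha\}}$, and impose
\begin{align}
z_{S,E}&=\textstyle\sum_{\alpha\in E}f_S(\alpha),\label{e1}\\
f_S(\alpha)&=\textstyle\sum_{\alpha'|_S=\alpha}f_{S'}(\alpha')\quad\text{for }S\subsetneq S',\label{e2}\\
f_S(\alpha)&=0\quad\text{if $\alpha$ falsifies a clause whose variables lie in $S$},\label{e3}\\
\textstyle\sum_{S,E}z_{S,E}&=n/2.\label{e4}
\end{align}
A satisfying assignment $\sigma$ gives a solution: let $z_{S,E}$ be $1$ if $\sigma|_S\in E$, and $0$ otherwise.

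Move all unknowns to the left, so that all coefficients lie in $\{0,\pm1\}$. Multiply the equations by $1,Q,Q^2,\dots$, where $Q=Kn+1$ and (\ref{e4}) receives the highest power, and add them. The result is $\sum_ia_iz_i=b$, with all $a_i>0$ because of (\ref{e4}). This proves (a).

Suppose that $z$ violates (b). Each left-hand side has absolute value below $Q$ at $z$, so each of them vanishes. Thus (\ref{e1})--(\ref{e3}) hold and $\sum_{S,E}z_{S,E}=0$. By (\ref{e2}), $w=\sum_\alpha f_S(\alpha)$ does not depend on $S$. By (\ref{e1}), $\sum_{S,E}z_{S,E}=wn/2$, so $w=0$. Let $s(S)$ be the size of the support of $f_S$. Taking for $E$ the sets where $f_S$ is positive and negative shows that $s(S)\le2K$.

Some $f_S$ is nonzero. At most $2K-1$ variables suffice to distinguish the points of its support, so by (\ref{e2}) we may assume $|S|\le2K-1$. As long as some set $V$ of at most three variables has $s(S\cup V)>s(S)$, replace $S$ by $S\cup V$. This happens at most $2K-1$ times, so $|S|\le8K-4$ throughout.

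Consider the final $S$ and any $V$ with $|V|\le3$. By (\ref{e2}), every point in the support of $f_S$ extends to a point in the support of $f_{S\cup V}$. Since $s(S\cup V)\le s(S)$, restriction is a bijection between these supports. For $\alpha$ in the support of $f_S$, give each variable $v$ its value in the extension of $\alpha$ to $S\cup\{v\}$. This defines a full assignment $\sigma_\alpha$ extending $\alpha$.

Let $V$ be the variable set of a clause. The extension of $\alpha$ to $S\cup V$ is unique, so by (\ref{e2}) its restriction to $S\cup\{v\}$ has nonzero weight for each $v\in V$. It therefore coincides with $\sigma_\alpha$ on $V$, and $\sigma_\alpha$ satisfies the clause by (\ref{e3}). Since $w=0$, the support of $f_S$ has at least two points. We obtain two satisfying assignments, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{hard}
Fix $D\ge1$, $t\ge0$, $0<\varepsilon<1$, and an integer $C\ge2$, and use the $\ell_2$ norm. Consider inputs that satisfy (\ref{red}), have a solution $(I,x,\vm)$, and obey
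\[
\tau\le(1+\varepsilon)\frac{\kappa_t}{2},\qquad C\tau<\tau_t^* .
\]
If a randomized polynomial-time algorithm returns, for every such input and solution, a point within $C\tau$ of $\vm+\Lambda$ with probability at least $2/3$, then $\mathrm{NP}=\mathrm{RP}$. This remains true for inputs restricted to integer data satisfying (\ref{old}) and (\ref{range}).
\end{theorem}
\begin{IEEEproof}
By the Valiant--Vazirani theorem \cite{vv}, it suffices to find in randomized polynomial time the satisfying assignment of a 3-CNF formula that has exactly one. Apply Lemma \ref{subset} with $K=4C$, and let $z\in\{0,1\}^n$ be the unknown solution in (a). We first take $D=1$ and $t=0$.

\textit{The moduli.} Put $a=\sum_ia_i$, $\gamma_i=a_i+\dots+a_n$ for $1\le i\le n$, and $\gamma_0=\gamma_{n+1}=0$. Define
\[
W=\prod_{0\le i<j\le n}|\gamma_i-\gamma_j|,\qquad G=1+W\lceil4Cna/\varepsilon\rceil,\qquad g_i=G+W\gamma_i .
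\]
These numbers have polynomial length. As in G\"odel's $\beta$-function, $g_0,\dots,g_n$ are pairwise coprime: a common prime factor of $g_i$ and $g_j$ would divide $W(\gamma_i-\gamma_j)$, hence $W$, whereas $g_i\equiv1\pmod W$. Note that $g_{n+1}=g_0=G$. Take
\[
M_i=g_ig_{i+1}\quad(0\le i\le n),\qquad \tau=\lceil(G+Wa)/2\rceil .
\]
Consecutive moduli share a factor $g_i\ge G$, so $\kappa_0\ge G$. Since $Wa+1\le\varepsilon G$, we have $\tau\le(1+\varepsilon)G/2<G$.

\textit{Uniqueness.} Let $h$ be a lattice tuple of radius at most $2C\tau$, so that $|h_i-h_j|<4CG$. For $1\le i\le n$, the integers $k_i=(h_i-h_{i-1})/g_i$ satisfy $|k_i|<4C$. With $z'_i=k_1+\dots+k_i$,
\[
h_i-h_0=Gz'_i+W\sum_{j=1}^i\gamma_jk_j .
\]
The last term has absolute value at most $4CnaW<G$. Hence $|z'_i|\le4C$. Moreover, $G$ divides both $h_0$ and $h_n$, so the last term vanishes for $i=n$. Thus
\[
\sum_{i=1}^na_iz'_i=\sum_{j=1}^n\gamma_jk_j=0 .
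\]
Lemma \ref{subset}(b) gives $z'=0$, so $h$ is constant. This proves $C\tau<\tau_0^*$.

\textit{The remainders.} Compute $y\in[0,M_n)$ with $y\equiv0\pmod{g_n}$ and $y\equiv Wb\pmod G$. Put $\tilde r_i=\tau$ for $i<n$ and $\tilde r_n=\tau+y$. To exhibit a solution, let $z_0=u_0=0$ and
\[
u_i=\sum_{j=1}^ig_j(z_j-z_{j-1})=Gz_i+W\Bigl(\gamma_{i+1}z_i+\sum_{j=1}^ia_jz_j\Bigr),
\]
where the second equality is summation by parts. Then
\begin{equation}\label{u}
0\le u_i-Gz_i\le Wa<G,\qquad u_n=Gz_n+Wb .
\end{equation}
The errors $e_i=u_i-\tau$ therefore satisfy $|e_i|\le\tau$. The numbers $r_i=\tilde r_i-e_i$ satisfy $r_i\equiv r_{i-1}\pmod{g_i}$ for $1\le i\le n$, and $r_n\equiv r_0\pmod G$. By the CRT, some $m\in[0,g_0\cdots g_n)$ has $m\equiv r_i\pmod{M_i}$ for all $i$. This $m$ obeys (\ref{range}).

For (\ref{old}) we need $r_i,\tilde r_i\in[0,M_i)$. For $i<n$, both lie in $[0,2\tau]$, and $2\tau<2G\le M_i$. For $i=n$, both lie in $[y,y+2\tau]$. The value $y=M_n-g_n$ would imply $G\mid b+a_n$, which is impossible because $0<b+a_n\le2a<G$. Hence $y\le M_n-2g_n$ and $y+2\tau<M_n$.

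\textit{Recovering $z$.} Suppose that $\tilde m=m+v+\eta$ with $v\in\Lambda$ and $|\eta|\le C\tau$. Then $\tilde r_i-\tilde m\equiv e_i-\eta\pmod{M_i}$, and
\[
|e_i-\eta|<(C+1)G<G^2/2\le M_i/2 .
\]
So reduction modulo $M_i$ reveals $e_i-\eta$, and hence $u_i=e_i-e_0$. By (\ref{u}), $z_i=1$ exactly when $u_i\ge G$. This gives the satisfying assignment.

\textit{General $D$ and $t$.} Use the moduli $M_i\mathbf I$ and pad the remainders with zeros. The uniqueness argument applies to each coordinate, and $z$ is recovered from the first one. Then repeat each modulus and its remainder $2t+1$ times. Every set $S$ of at least $L-2t$ indices contains a copy of each modulus, which gives (\ref{red}). The pairs with $\lambda_{ij}\ge G$ connect $S$, so $\kappa_t\ge G$. A lattice tuple on $S$ of radius at most $2C\tau$ is constant on every selection of one copy of each modulus, and hence on $S$. Thus $C\tau<\tau_t^*$.
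\end{IEEEproof}

\textit{Remark}: For the very same moduli, Theorem \ref{main} gives polynomial-time reconstruction at error level $(1-\varepsilon)G/2$. Theorem \ref{hard} is a worst-case statement about moduli written in binary. Particular families can be decoded far beyond $\kappa_t/2$, as Example \ref{ex3} shows.

\section{Conclusion}\label{sec7}
We determined how far the quarter in the robust MD-CRT can be raised by an efficient algorithm for general moduli. In fixed dimension and the Euclidean norm, whenever the moduli guarantee uniqueness, robust reconstruction modulo the lcrm takes polynomial time up to $(1-\varepsilon)\kappa_t/2$, even with $t$ arbitrary remainders. Unless $\mathrm{NP}=\mathrm{RP}$, the same statement is false for $(1+\varepsilon)\kappa_t/2$. For $t=0$, the algorithm keeps the range and the accuracy of \cite{xhx} and covers the multi-stage bounds. The hard instances use exponentially large moduli, and we leave open whether the constant remains one half when the determinants are polynomial in $L$.

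\end{document}
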